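# A bootstrap for dual divergence estimates with the tails of the posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the divergence in a bootstrapped dual $\phi$-divergence estimate can be chosen so that the bootstrap law follows the likelihood at a fixed distance from the true parameter. With Bayesian bootstrap weights the answer is no, even in the normal location model. It becomes yes when the empirical term of the dual Kullback-Leibler criterion is used as a constraint. The resulting estimate is the maximum likelihood estimate, and its bootstrap law satisfies the large deviation principle of the Bayes posterior, without differentiability or convexity assumptions on the model. In smooth models the bootstrap density is the likelihood times an explicit factor, with uniform relative error $O_P(n^{-1/2})$ on fixed compact sets. Confidence sets and examples are discussed.

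## 1. Introduction

Duality turns each $\phi$-divergence into a family of $M$-estimators indexed by an escort parameter [see Keziou (2003), Liese and Vajda (2006) and Broniatowski and Keziou (2009)]. Bouzebda and Cherfi (2011) proved that exchangeably weighted bootstraps of these estimators are consistent. Their simulations use the Dirichlet weights of Rubin (1981) and take the maximum likelihood estimate (MLE) $\widehat\theta$ as escort. With this escort all divergences agree to first order, so the divergence is left free for another purpose.

We try to use this freedom in the tails. When $\theta_0$ is true, a posterior gives a small neighbourhood of $\alpha\ne\theta_0$ a mass of roughly $e^{-nK(\theta_0,\alpha)}$, where $K$ is the Kullback-Leibler divergence. *Is there a dual estimate whose bootstrap law does the same?* The bootstrapped MLE is far from doing so: in the normal location model its exponent is zero.

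Our answer is the estimate
$$
\widetilde\alpha^*:=\arg\max\Big\{K(\widehat\theta,\alpha):\ \frac1n\sum_{i=1}^nW_{ni}\frac{p_{\widehat\theta}(X_i)}{p_\alpha(X_i)}\le1\Big\},\tag{1.1}
$$
where the $W_{ni}$ are the Bayesian bootstrap weights. We prove three results.

- The law of $\widetilde\alpha^*$ has the same large deviations as the posterior (Theorem 3.1).
- In smooth models its density is, on fixed compact sets, within a bounded factor of the posterior density. The ratio tends to one for all standardized deviations of size $o(\sqrt n)$ (Theorem 3.2 and Corollary 3.3).
- No smooth $\phi$ of polynomial growth gives the right exponent in the unconstrained criterion (Theorem 3.6).

The closest earlier method is the weighted likelihood bootstrap of Newton and Raftery (1994). Lyddon et al. (2019) extended its first order theory, and Pompe (2021) obtained Edgeworth expansions. These approximations have additive errors and say nothing about exponentially small probabilities. Small relative errors are known for Efron's bootstrap as an approximation to the sampling law, in zones that shrink to $\theta_0$ [see Robinson and Skovgaard (1998), Wood (2000) and Field et al. (2008)]. For the sampling law at a fixed distance, Kester and Kallenberg (1986) showed that in curved exponential families there is in general no estimator with the optimal exponent. By Theorem 3.1, curvature is no obstacle to our problem.

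Several ingredients are borrowed. Large deviations of weighted empirical measures, and the link between exponential weights and the Kullback-Leibler divergence, are treated in Barbe and Bertail (1995), Broniatowski and Cao (2012) and Broniatowski (2020). For a fixed pair of parameters, the probability of the constraint in (1.1) is, apart from one extra weight, the statistic of Gaffke (2005). The preprint *Gaffke likelihood ratio test and universal inference* (2026) studies the Bahadur efficiency of that statistic applied to likelihood ratios. Computing the density of an estimator by counting zeros follows Skovgaard (1990) and Almudevar et al. (2000). To our knowledge, the estimate (1.1) and the three theorems are new.

Section 2 defines the estimate and gives its finite sample properties. Section 3 states the asymptotic results, and Section 4 contains examples. All proofs are in the Appendix.

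## 2. Constrained dual divergence estimates

Let $\{P_\alpha:\alpha\in\Theta\}$ be an identifiable model with positive densities $p_\alpha$ with respect to a measure $\mu$. The observations $X_1,X_2,\ldots$ are i.i.d. with law $P_0:=P_{\theta_0}$ and density $p_0$. We write $Qf=\int f\,dQ$, $\mathbb P_n$ for the empirical measure, and
$$
L_n(\alpha):=\prod_{i=1}^np_\alpha(X_i),\qquad K(\theta,\alpha):=P_\theta\log\frac{p_\theta}{p_\alpha}.
$$
Let $\xi_1,\xi_2,\ldots$ be i.i.d. standard exponential variables, independent of the data, and put
$$
W_{ni}:=\frac{n\xi_i}{\xi_1+\cdots+\xi_n},\qquad \mathbb P_n^*f:=\frac1n\sum_{i=1}^nW_{ni}f(X_i).
$$
Conditional probability given the data is denoted by $P_W$.

For a convex function $\phi$, let $\phi^\#(x):=x\phi'(x)-\phi(x)$. The dual criterion and the bootstrapped dual estimate with escort $\theta$ are
$$
h(\theta,\alpha):=P_\theta\,\phi'\Big(\frac{p_\theta}{p_\alpha}\Big)-\phi^\#\Big(\frac{p_\theta}{p_\alpha}\Big),\qquad
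\widehat\alpha_\phi^*(\theta):=\arg\max_{\alpha\in\Theta}\mathbb P_n^*h(\theta,\alpha).\tag{2.1}
$$
For $\phi(x)=x\log x-x+1$ we have $h(\theta,\alpha)=K(\theta,\alpha)-(p_\theta/p_\alpha-1)$. We keep the first term as objective and turn the second into a constraint. Given a probability $Q$, call $\alpha$ *feasible* if $Q(p_\theta/p_\alpha)\le1$, and set
$$
T_\theta(Q):=\arg\max\{K(\theta,\alpha):\ \alpha\text{ feasible}\}.
$$
The escort is always feasible. Ties are broken measurably, and $T_\theta(Q):=\theta$ if there is no maximizer. Then $\widetilde\alpha^*=T_{\widehat\theta}(\mathbb P_n^*)$. The functional $T_\theta$ involves no prior and no tuning constant, and the escort is not recomputed from the weighted sample.

**Proposition 2.1.** *The following hold for every escort $\theta$ and every sample.*

*(i) If $K(\theta,\beta)<\infty$, then $T_\theta(P_\beta)=\beta$.*

*(ii) $L_n(T_\theta(\mathbb P_n))\ge L_n(\theta)$. In particular $T_{\widehat\theta}(\mathbb P_n)=\widehat\theta$ when the MLE is unique.*

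*(iii) For every Borel set $A\subset\Theta$,*
$$
P_W\big(T_\theta(\mathbb P_n^*)\in A\big)\le\frac{1}{L_n(\theta)}\prod_{i=1}^n\sup_{\alpha\in A}p_\alpha(X_i).\tag{2.2}
$$

*(iv) If $\Theta$ is an interval and $1/p_\alpha(x)$ is convex in $\alpha$, then $P_W(T_\theta(\mathbb P_n^*)\ge a)\le L_n(a)/L_n(\theta)$ for $a\ge\theta$ in $\Theta$. The symmetric bound holds for $a\le\theta$.*

By (ii), formula (1.1) is a way of bootstrapping the MLE itself.

## 3. Asymptotic properties

The first result needs only a condition of Wald's type, and $\Theta$ may be infinite dimensional.

**(A.1)** $\Theta$ is a compact metric space and $\alpha\mapsto p_\alpha(x)$ is continuous for every $x$. For some compact neighbourhood $N$ of $\theta_0$,
$$
\int\sup_{\theta\in N}p_\theta\,\Big(1+\sup_{\alpha\in\Theta}\Big|\log\frac{p_\alpha}{p_0}\Big|\Big)\,d\mu<\infty .
$$

**Theorem 3.1.** *Assume (A.1). Almost surely, for every Borel set $A\subset\Theta$,*
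$$
-\inf_{\alpha\in A^\circ}K(\theta_0,\alpha)\le\liminf_n\frac1n\log P_W(\widetilde\alpha^*\in A)\le\limsup_n\frac1n\log P_W(\widetilde\alpha^*\in A)\le-\inf_{\alpha\in\overline A}K(\theta_0,\alpha).
$$

Under (A.1), $n^{-1}\log\{L_n(\theta_0)/L_n(\alpha)\}\to K(\theta_0,\alpha)$ uniformly, almost surely. Hence the posterior for any prior with full support satisfies exactly the same bounds.

To pass from exponents to densities we need smoothness. Let $\dot\ell_\alpha$ be the gradient of $\log p_\alpha$ and $I(\alpha):=P_\alpha\dot\ell_\alpha\dot\ell_\alpha^\top$.

**(A.2)** $\Theta\subset\mathbb R^d$ is compact and convex, $\theta_0$ is an interior point, $\log p_\alpha(x)$ is $\mathcal C^3$ in $\alpha$, and every $I(\alpha)$ is nonsingular. A function $M\ge1$ with $P_0M^{10}<\infty$ bounds all ratios $p_\alpha/p_\beta$ and all partial derivatives of $\log p_\alpha$ of orders one to three.

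**(A.3)** $\Gamma$ is a compact subset of the interior of $\Theta$, and $\nabla_\alpha K(\theta_0,\alpha)\ne0$ for $\alpha\in\Gamma\setminus\{\theta_0\}$.

Condition (A.2) implies (A.1), and it implies (A.3) for a small closed ball around $\theta_0$. In a full exponential family, (A.3) holds for every compact subset of the interior.

For a pair $(\theta,\alpha)$ with $k:=\nabla_\alpha K(\theta,\alpha)=-P_\theta\dot\ell_\alpha\ne0$, put $\nu:=k/|k|$ and let $R$ be the orthogonal projection onto $\nu^\perp$. Define
$$
g:=R\,\dot\ell_\alpha+\frac{\nu}{|k|}\Big(\frac{p_\alpha}{p_\theta}-1\Big),\qquad B:=P_\theta\dot\ell_\alpha\dot\ell_\alpha^\top,\qquad V:=P_\theta\,gg^\top,\qquad j:=\frac{(\nu^\top B^{-1}\nu)\det B}{\sqrt{\det V}} .
$$
Note that $P_\theta g=0$. Taking $\theta=\widehat\theta$, let
$$
Z_n:=\sqrt n\,\mathbb P_ng,\qquad w_n(\alpha):=j\,\exp\big(-\tfrac12Z_n^\top V^{-1}Z_n\big).
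$$
Our main result resembles the $p^*$ formula of Barndorff-Nielsen (1983), with the bootstrap law in place of the sampling law. Suprema over $\alpha$ omit the point $\widehat\theta$.

**Theorem 3.2.** *Assume (A.2) and (A.3). With probability tending to one, the conditional law of $\widetilde\alpha^*$ has on $\Gamma$ a density $f_n^*$ which satisfies, uniformly in $\alpha\in\Gamma\setminus\{\widehat\theta\}$,*
$$
f_n^*(\alpha)=\Big(\frac n{2\pi}\Big)^{d/2}\,\frac{L_n(\alpha)}{L_n(\widehat\theta)}\;w_n(\alpha)\,\big\{1+O_P(n^{-1/2})\big\}.\tag{3.1}
$$
*Moreover $\sup_\Gamma|\log w_n|=O_P(1)$. For every sequence $\delta_n\to0$, $w_n(\alpha)\to\sqrt{\det I(\theta_0)}$ in probability, uniformly in $|\alpha-\widehat\theta|\le\delta_n$.*

Thus, on $\Gamma$, the bootstrap law is a posterior for a data dependent prior that stays bounded away from zero and infinity.

**Corollary 3.3.** *Assume (A.2) and (A.3). Let $f_n$ be the posterior density for a prior with a continuous positive density on $\Theta$. For every sequence $\delta_n\to0$,*
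$$
\sup_{\alpha\in\Gamma}\Big|\log\frac{f_n^*(\alpha)}{f_n(\alpha)}\Big|=O_P(1),\qquad \sup_{|\alpha-\widehat\theta|\le\delta_n}\Big|\frac{f_n^*(\alpha)}{f_n(\alpha)}-1\Big|=o_P(1).
$$
*The total variation distance between the two laws tends to zero in probability.*

We now turn to confidence sets. Define
$$
\mathfrak p_n(\alpha):=P_W\big(K(\widehat\theta,\widetilde\alpha^*)\ge K(\widehat\theta,\alpha)\big),\qquad \mathrm C(\epsilon):=\{\alpha:\mathfrak p_n(\alpha)>\epsilon\}.
$$

**Corollary 3.4.** *Under (A.2), the coverage probability of $\mathrm C(\epsilon)$ tends to $1-\epsilon$. Under (A.1), for each $\alpha\neq\theta_0$, $-n^{-1}\log\mathfrak p_n(\alpha)\to K(\theta_0,\alpha)$ almost surely.*

This is the largest exponent that exact $p$-values for the hypothesis $\alpha$ can have [see Raghavachari (1970)]. We do not claim that $\mathfrak p_n$ is exact in finite samples.

**Remark 3.5.** Condition (A.3) excludes other critical points of $K(\theta_0,\cdot)$, such as secondary modes of the limiting likelihood. The factor $j$ tends to zero at such points, although Theorem 3.1 still applies to them. Both theorems assume that the model is correct.

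### 3.1. On the choice of the divergence

The constraint cannot be replaced by a better choice of $\phi$ in (2.1). Let $\phi$ be $\mathcal C^3$ on $(0,\infty)$, with $\phi''>0$ and $\phi''(x)+|\phi'''(x)|\le C(x^m+x^{-m})$ for some $C$ and $m$. Put $\psi(x):=x^2\phi''(x)$. The power divergence of index $\gamma$ corresponds to $\psi(x)=x^\gamma$.

**Theorem 3.6.** *Assume (A.2), with all moments of $M$ finite, and let $\theta_n$ be a strongly consistent escort computed from the data. Let $\alpha$ be an interior point and $r:=p_0/p_\alpha$. Suppose that $r$ is not a.e. equal to a linear combination of $1$ and the components of $\psi(r)\dot\ell_\alpha$. Then there is $\kappa<K(\theta_0,\alpha)$ such that, almost surely, for all $\delta>0$,*
$$
\liminf_n\frac1n\log P_W\big(|\widehat\alpha_\phi^*(\theta_n)-\alpha|<\delta\big)\ge-\kappa .
$$
*In the model $N(\alpha,1)$ on a compact interval, the supposition holds at all but at most two interior points $\alpha\ne\theta_0$, whatever $\phi$ is. For a power divergence it holds at all of them, and for the MLE one can take $\kappa=0$.*

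## 4. Examples

The formulas below are written for the unrestricted parameter space. They remain valid on a compact $\Theta$ that contains $\widehat\theta$ and the point they give.

### 4.1. Example of the normal density

For $N(\alpha,1)$ we have $\widehat\theta=\overline X$ and $K(\theta,\alpha)=(\alpha-\theta)^2/2$. The difference $t=\widetilde\alpha^*-\overline X$ is the nonzero root of the convex function
$$
t\mapsto\frac{t^2}2+\log\Big(\frac1n\sum_{i=1}^nW_{ni}e^{-t(X_i-\overline X)}\Big).
$$
By Proposition 2.1(iv), $P_W(\widetilde\alpha^*-\overline X\ge t)\le e^{-nt^2/2}$ for all $t\geq0$ and every sample. In (3.1), $j=|t|/\sqrt{e^{t^2}-1}$ with $t=\alpha-\overline X$.

**Remark 4.1.** In this model Bouzebda and Cherfi (2011, Tables 5 and 6) report coverages close to $0.5$ for the Kullback-Leibler criterion. The likely cause is a sign: their Section 4.1 has $-(\theta-\alpha)^2/2$ in place of $K(\theta,\alpha)$. This triples the curvature of the criterion, and a formal expansion then predicts the coverage $2\Phi(1.96/3)-1\approx0.49$.

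### 4.2. Example of the exponential density

For $p_\alpha(x)=\alpha e^{-\alpha x}$, condition (A.1) holds on every compact interval of $(0,\infty)$. The moment condition in (A.2) holds when the interval is shorter than $\theta_0/10$. For every sample and every $a\ge1/\overline X$,
$$
P_W(\widetilde\alpha^*\ge a)\le\big(a\overline Xe^{1-a\overline X}\big)^n.
$$
The Pareto model and the Weibull model with known shape reduce to this one by a change of variable.

### 4.3. Example of the Cauchy density

In the Cauchy location model, $K(\theta,\alpha)=\log\{1+(\alpha-\theta)^2/4\}$ [see Chyzak and Nielsen (2019)]. The constraint is quadratic in $\alpha$, and
$$
\widetilde\alpha^*=\widehat\theta+2\,\frac{\sum_iW_{ni}\,\omega_i\,(X_i-\widehat\theta)}{\sum_iW_{ni}\,\omega_i},\qquad\omega_i:=\frac1{1+(X_i-\widehat\theta)^2}.
$$
Conditions (A.2) and (A.3) hold on arbitrarily large compact intervals. So this weighted average, which requires no optimization, follows the Cauchy posterior into its exponentially small tails.

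The location-scale model is equally explicit. Write the parameter as a point of the upper half plane, and let $z(x):=(x-\widehat\theta)/(x-\overline{\widehat\theta})$ and $\zeta:=z(\alpha)$. Then $p_{\widehat\theta}/p_\alpha=|z-\zeta|^2/(1-|\zeta|^2)$ and $K(\widehat\theta,\alpha)=-\log(1-|\zeta|^2)$. The feasible set is the disc with diameter $[0,\mathbb P_n^*z]$, whence $z(\widetilde\alpha^*)=\mathbb P_n^*z$.

## 5. Appendix

For the escort $\theta$ under consideration, write
$$
F(\beta):=\frac1n\sum_{i=1}^n\xi_i\Big(\frac{p_\theta}{p_\beta}(X_i)-1\Big).
$$
Then $\beta$ is feasible for $\mathbb P_n^*$ if and only if $F(\beta)\le0$. We shall also use
$$
H(\beta):=P_\theta\Big(\frac{p_\alpha}{p_\beta}-1-\log\frac{p_\alpha}{p_\beta}\Big),
$$
which is positive for $\beta\ne\alpha$. When the two divergences are finite,
$$
P_\theta\frac{p_\alpha}{p_\beta}-1=K(\theta,\beta)-K(\theta,\alpha)+H(\beta).\tag{5.1}
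$$

### 5.1. Proof of Proposition 2.1

(i) The point $\beta$ is feasible for $P_\beta$. If $\alpha\ne\beta$ is feasible, then
$$
K(\theta,\alpha)-K(\theta,\beta)=P_\theta\log(p_\beta/p_\alpha)<P_\theta(p_\beta/p_\alpha)-1=P_\beta(p_\theta/p_\alpha)-1\le0 .
$$

(ii) If the numbers $(p_\theta/p_\alpha)(X_i)$ have arithmetic mean at most one, so does their geometric mean.

(iii) We may assume that the suprema are finite. Put $r_i:=p_\theta(X_i)/\sup_Ap_\alpha(X_i)$. If some point of $A$ is feasible, then $\sum\xi_i(r_i-1)\le0$. This event has probability at most $E\exp\{-\sum\xi_i(r_i-1)\}=\prod r_i^{-1}$.

(iv) The feasible set is an interval containing $\theta$. So $T_\theta(\mathbb P_n^*)\ge a$ implies that $a$ is feasible, and the preceding bound applies with $A=\{a\}$. $\square$

### 5.2. Proof of Theorem 3.1

We begin with the usual change of measure.

**Lemma 5.1.** *Let $q>0$ satisfy $P_0(q+|\log q|)<\infty$. Consider the tilted scheme $\xi_i=q(X_i)\eta_i$, where the $\eta_i$ are i.i.d. standard exponential and independent of the data. Suppose that events $E_n$, depending on $(X_i,\xi_i)_{i\le n}$, almost surely occur for all large $n$ under this scheme. Then, almost surely,*
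$$
\liminf_n n^{-1}\log P_W(E_n)\ge-c(q),\qquad c(q):=P_0(q-1-\log q).
$$

*Proof.* Given the data, the log-density of the tilted law of the weights with respect to $P_W$ is $\Lambda_n=\sum_i\{(q(X_i)-1)\eta_i-\log q(X_i)\}$. Under the tilted scheme $\Lambda_n/n\to c(q)$ almost surely. Fix $\epsilon>0$. By Fubini's theorem, for almost every data sequence, the event $E_n\cap\{\Lambda_n\le n(c(q)+\epsilon)\}$ has tilted probability tending to one. Its $P_W$-probability is therefore at least $\frac12e^{-n(c(q)+\epsilon)}$ for large $n$. $\square$

Under (A.1), $K$ is continuous on $N\times\Theta$ and $\widehat\theta\to\theta_0$ almost surely. In particular, the maximum in (1.1) is attained for large $n$.

*Upper bound.* Fix a countable base of open sets $U$. By (2.2), the inequality $L_n(\widehat\theta)\ge L_n(\theta_0)$ and the strong law, almost surely, for all these $U$,
$$
\limsup_n n^{-1}\log P_W(\widetilde\alpha^*\in U)\le P_0\sup_{\beta\in U}\log(p_\beta/p_0).
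$$
By dominated convergence, the right side tends to $-K(\theta_0,\alpha)$ as $U$ shrinks to $\alpha$. A finite cover of $\overline A$ gives the bound.

*Lower bound.* Since $K(\theta_0,\cdot)$ is continuous, it suffices to treat countably many balls, with centre $\alpha$ and radius $\delta$. The case $\alpha=\theta_0$ follows from the upper bound for the complement of the ball. Let $\alpha\neq\theta_0$, and consider the compact set
$$
\mathcal K:=\{\beta:\ \mathrm{dist}(\beta,\alpha)\ge\delta,\ K(\theta_0,\beta)\ge K(\theta_0,\alpha)\}.
$$
The function $\beta\mapsto P_0(p_\alpha/p_\beta)$ is lower semicontinuous, and it exceeds $1$ on $\mathcal K$ by (5.1). It therefore exceeds $1+s$ on $\mathcal K$ for all small $s>0$. For such $s$, take
$$
q:=(1+s\mathbf 1_D)\,p_\alpha/p_0,\qquad D:=\{p_\alpha>p_0\}.
$$
Then $c(q)\le K(\theta_0,\alpha)+s$. We work under the tilted scheme, with $\theta=\widehat\theta$.

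First, $n^{-1}\sum\xi_i\to1+sP_\alpha(D)$. The uniform strong law on $N$, with envelope $(1+s)\eta\sup_Np_\theta/p_0$, gives
$$
F(\alpha)\to s\{P_0(D)-P_\alpha(D)\}<0 .
$$
So $\alpha$ is eventually feasible, and every limit point $\beta$ of $\widetilde\alpha^*$ satisfies $K(\theta_0,\beta)\ge K(\theta_0,\alpha)$.

Next, let $\beta\in\mathcal K$. By monotone convergence, $(\theta_0,\beta)$ has a product neighbourhood $U$ such that
$$
P_0\inf_{(\theta',\beta')\in U}\frac{p_\alpha\,p_{\theta'}}{p_0\,p_{\beta'}}>1+s.
$$
A finite cover and the strong law show that eventually $F>0$ on a fixed neighbourhood of $\mathcal K$. Hence $\widetilde\alpha^*$ has no limit point in $\mathcal K$, and $\mathrm{dist}(\widetilde\alpha^*,\alpha)<\delta$ eventually. Applying Lemma 5.1 and letting $s\downarrow0$, we obtain
$$
\liminf_nn^{-1}\log P_W\big(\alpha\text{ is feasible and }\mathrm{dist}(\widetilde\alpha^*,\alpha)<\delta\big)\ge-K(\theta_0,\alpha).\tag{5.2}
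$$
This completes the proof. $\square$

### 5.3. Proof of Theorem 3.2

We may enlarge $\Gamma$ so that it contains a ball around $\theta_0$. Write $t:=\alpha-\theta$. The positive constants $c$ and $C$ depend only on the model, $\theta_0$ and $\Gamma$. Condition (A.2) justifies the differentiations under the integral sign below.

**Lemma 5.2.** *There is $\delta_0>0$ such that, for $\theta$ near $\theta_0$ and $\alpha\in\Gamma\setminus\{\theta\}$:*

*(a) $|k|\ge c|t|$, and $k^\top t\ge c|t|^2$ when $|t|\le\delta_0$;*

*(b) the eigenvalues of $B$ and $V$ lie in $[c,C]$;*

*(c) $H(\beta)\ge c|\beta-\alpha|^2$ for all $\beta\in\Theta$.*

*Moreover $j\to\sqrt{\det I(\theta_0)}$ as $\theta,\alpha\to\theta_0$.*

*Proof.* We have $k=I(\theta)t+O(|t|^2)$, which gives (a) for $|t|\le\delta_0$. For $|t|\ge\delta_0$, use (A.3), continuity and compactness.

The matrix $B$ is continuous in $(\theta,\alpha)$. It is nonsingular because $I(\alpha)$ is nonsingular and $P_\theta$ is equivalent to $P_\alpha$. At $\beta=\alpha$, the function $H$ and its gradient vanish, and its Hessian is $B$. Its third derivatives are bounded, and it is jointly continuous and positive for $\beta\ne\alpha$. This gives (c).

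Suppose that $a^\top g=0$ a.e. Integrating with respect to $P_\alpha$ yields $(a^\top\nu)\{P_\alpha(p_\alpha/p_\theta)-1\}=0$, so $a^\top\nu=0$. Then $a^\top\dot\ell_\alpha=0$ a.e., so $a=0$. By compactness, (b) holds when $|t|$ is bounded away from zero.

For small $t$, we have $g=G_0\dot\ell_\theta+O(|t|M^3)$, where $G_0:=R+\nu t^\top/|k|$ is bounded and
$$
\det G_0=\nu^\top t/|k|=\nu^\top I(\theta)^{-1}\nu+O(|t|).
$$
Hence $V=G_0I(\theta)G_0^\top+O(|t|)$, while $B=I(\theta)+O(|t|)$. This gives the rest of (b) and the limit of $j$. $\square$

From now on $\theta=\widehat\theta$. We work on events of probability tending to one, and all stochastic orders are uniform in $\alpha\in\Gamma\setminus\{\widehat\theta\}$. Let $D_{\alpha,\beta}(x)$ be the vector of first and second partial derivatives of $p_\alpha(x)/p_\beta(x)$ with respect to $\beta$.

**Lemma 5.3.** *We have*
$$
Z_n=O_P(1),\qquad\mathbb P_ngg^\top-V=O_P(n^{-1/2}),\qquad\sup_\beta|(\mathbb P_n-P_{\widehat\theta})D_{\alpha,\beta}|=O_P(n^{-1/2}).
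$$
*The second relation also holds for the empirical measure of either half of the sample. Moreover $Z_n=o_P(1)$ uniformly in $|t|\le\delta_n$.*

*Proof.* Write $g=Gv_{\theta,\alpha}$, where
$$
G:=\Big(R,\ \frac{\nu t^\top}{|k|}\Big),\qquad v_{\theta,\alpha}:=\Big(\dot\ell_\alpha,\ \int_0^1\frac{p_{\theta+st}}{p_\theta}\,\dot\ell_{\theta+st}\,ds\Big)\in\mathbb R^{2d}.
$$
The matrix $G$ is bounded by Lemma 5.2(a). The functions $v$, $D$ and $vv^\top$ are bounded by $CM^2$, $CM^3$ and $CM^4$ respectively. They are Lipschitz in their parameters with constants $CM^3$, $CM^4$ and $CM^5$, which are square integrable. They therefore form Donsker classes [van der Vaart (1998, Example 19.7)].

Furthermore $|(P_{\widehat\theta}-P_0)f|\le C|\widehat\theta-\theta_0|\,P_0(M^2|f|)$, and $\widehat\theta-\theta_0=O_P(n^{-1/2})$. Since $Z_n=G\sqrt n(\mathbb P_n-P_{\widehat\theta})v_{\widehat\theta,\alpha}$, the three relations follow. The likelihood equation gives $(\mathbb P_n-P_{\widehat\theta})v_{\widehat\theta,\widehat\theta}=0$. The last assertion then follows from asymptotic equicontinuity and the same bound on $P_{\widehat\theta}-P_0$. $\square$

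The two lemmas prove the assertions about $w_n$. We prove (3.1) in four steps.

*Step 1: an exact formula.* Put $g_i:=g(X_i)$, $r_i:=(p_\theta/p_\alpha)(X_i)$ and
$$
S(\alpha,\xi):=n^{-1/2}\sum_{i=1}^n\xi_ir_ig_i=-\sqrt n\,\Big(R\,\nabla F(\alpha)+\frac{\nu F(\alpha)}{|k|}\Big).
$$
Thus $S=0$ means that $F(\alpha)=0$ and $\nabla F(\alpha)=\lambda k$ for some real $\lambda$.

Suppose that $\widetilde\alpha^*=\alpha\in\Gamma\setminus\{\theta\}$. Since $k\ne0$, the constraint is active, so $F(\alpha)=0$. Also $R\nabla F(\alpha)=0$, since otherwise some direction would increase $K$ and decrease $F$. Hence $S(\alpha,\xi)=0$. The event $\widetilde\alpha^*=\theta$ forces $\nabla F(\theta)=0$, a nontrivial linear relation among the $\xi_i$, and so it has probability zero.

Differentiating $Rk=0$ in a direction $u$ gives $(\partial_uR)k=-R\nabla^2K\,u$, where $\nabla^2K$ is the Hessian of $K(\theta,\cdot)$. At a zero of $S$, therefore,
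$$
\partial_\alpha S=-\sqrt n\,\big\{R(\nabla^2F-\lambda\nabla^2K)+\lambda\nu\nu^\top\big\}.
$$
This matrix is block triangular with respect to $\mathbb R\nu\oplus\nu^\perp$. Writing $\det_\perp$ for the determinant of a quadratic form restricted to $\nu^\perp$, we get
$$
|\det\partial_\alpha S|=n^{d/2}\Delta,\qquad\Delta:=\big|\lambda\,{\det}_\perp(\nabla^2F-\lambda\nabla^2K)\big|.
$$

Write $S=A(\alpha)\xi$. By Lemmas 5.2 and 5.3, $A(\alpha)$ has rank $d$. Partition $\Gamma\setminus\{\theta\}$ into finitely many Borel sets, on each of which a fixed $d\times d$ block $A_1$ of $A=(A_1,A_2)$ is invertible. With $\xi=(\xi',\xi'')$, the equation $S=0$ reads $\xi'=-A_1^{-1}A_2\xi''$. For fixed $\xi''$, this function of $\alpha$ has derivative $-A_1^{-1}\partial_\alpha S$. Apply the area formula to it, counting only the zeros $\alpha$ that equal $\widetilde\alpha^*(\xi)$, and integrate over $\xi''$. It follows that $\widetilde\alpha^*$ has on $\Gamma$ the density
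$$
f_n^*(\alpha)=n^{d/2}\int\Delta\,\mathbf 1\{\widetilde\alpha^*(\xi)=\alpha\}\,e^{-\sum\xi_i}\,\mathbf 1\{\xi>0\}\;\delta(A\xi)\,d\xi .
$$
Here $\delta(A\xi)\,d\xi$ is the measure $d\xi''/|\det A_1|$ on $\ker A$. It equals Lebesgue measure on $\ker A$ divided by $\sqrt{\det AA^\top}$, so it does not depend on the block.

Now substitute $\eta_i=r_i\xi_i$. The Jacobian factor is $\prod r_i^{-1}=L_n(\alpha)/L_n(\widehat\theta)$. The active constraint $F(\alpha)=0$ says exactly that $\sum\xi_i=\sum\eta_i$, so the exponential factor keeps its form. We obtain
$$
f_n^*(\alpha)=n^{d/2}\,\frac{L_n(\alpha)}{L_n(\widehat\theta)}\int\Delta\,\mathbf 1\{\widetilde\alpha^*=\alpha\}\,dm_\alpha,\tag{5.3}
$$
where
$$
m_\alpha(d\eta):=e^{-\sum\eta_i}\,\mathbf 1\{\eta>0\}\;\delta\Big(n^{-1/2}\sum_i\eta_ig_i\Big)\,d\eta .
$$

*Step 2: the mass of $m_\alpha$.* Let the $\eta_i$ be i.i.d. standard exponential. The total mass $|m_\alpha|$ is the value at $0$ of the density of $n^{-1/2}\sum\eta_ig_i$, in the version obtained by integrating over fibres. This version is log-concave by Prékopa's theorem. It therefore coincides everywhere with the continuous version, which we find by Fourier inversion.

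The centred sum $n^{-1/2}\sum(\eta_i-1)g_i$ has characteristic function
$$
\chi(s)=\prod_i\frac{e^{-\mathrm iy_i}}{1-\mathrm iy_i},\qquad y_i:=\frac{s^\top g_i}{\sqrt n}.
$$
By Lemmas 5.2 and 5.3, $\sum y_i^2\ge c|s|^2$, even when the sum is restricted to either half of the sample. Let $\tau:=c/(d+3)$. Since $\max_iM(X_i)^4=o_P(n)$, we have $y_i^2\le\tau|s|^2$ for all $i$. By concavity, $\log(1+y_i^2)\ge y_i^2\log(1+\tau|s|^2)/(\tau|s|^2)$, and so
$$
|\chi(s)|=\prod_i(1+y_i^2)^{-1/2}\le(1+\tau|s|^2)^{-(d+3)/2}.\tag{5.4}
$$
The same bound holds for each half sum. Thus each half sum has a density bounded by $C$.

By (5.4), the region $|s|>n^{1/6}$ contributes $O(n^{-1/2})$ to the inversion integral. For $|s|\le n^{1/6}$, we have $|\log\chi(s)+\frac12\sum y_i^2|\le\sum|y_i|^3\le C|s|^3/\sqrt n$, whence
$$
\big|\chi(s)-e^{-\frac12\sum y_i^2}\big|\le Cn^{-1/2}|s|^3e^{-c|s|^2/2}.
$$
So the density of the centred sum differs from that of $N(0,\mathbb P_ngg^\top)$ by at most $Cn^{-1/2}$. Evaluating it at $-Z_n$ and using Lemma 5.3, we get
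$$
|m_\alpha|=\frac{\exp(-\frac12Z_n^\top V^{-1}Z_n)}{(2\pi)^{d/2}\sqrt{\det V}}\,\big\{1+O_P(n^{-1/2})\big\}.\tag{5.5}
$$

*Step 3: concentration under $m_\alpha$.* In the new variables,
$$
F(\beta)=\frac1n\sum_i\eta_i\Big(\frac{p_\alpha}{p_\beta}-\frac{p_\alpha}{p_\theta}\Big)(X_i).
$$
Put
$$
e(\beta):=F(\beta)-\Big(P_\theta\frac{p_\alpha}{p_\beta}-1\Big),\qquad\varepsilon:=\sup_{\beta\in\Theta}\big(|\nabla e(\beta)|+\|\nabla^2e(\beta)\|\big).
$$
We claim that, for each integer $m\ge1$,
$$
\int\varepsilon^m\,dm_\alpha=O_P(n^{-m/2}).\tag{5.6}
$$
The vector of first and second derivatives of $e$ is
$$
(\mathbb P_n-P_{\theta})D_{\alpha,\beta}+n^{-1/2}\{Y_1(\beta)+Y_2(\beta)\},
$$
where $Y_1$ and $Y_2$ are the sums of $n^{-1/2}(\eta_i-1)D_{\alpha,\beta}(X_i)$ over the two halves of the sample. The first term is controlled by Lemma 5.3 and (5.5).

To treat $Y_1$, choose the block $A_1$ within the second half and integrate out that half first. By the density bound of Step 2,
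$$
\int\sup_\beta|Y_1|^m\,dm_\alpha\le C\,E\sup_\beta|Y_1|^m,
$$
where $E$ refers to i.i.d. exponential $\eta_i$. For $m>d$, the Marcinkiewicz-Zygmund and Minkowski inequalities give
$$
\|Y_1(\beta)\|_m\le C_m(\mathbb P_nM^8)^{1/2},\qquad\|Y_1(\beta)-Y_1(\beta')\|_m\le C_m(\mathbb P_nM^8)^{1/2}|\beta-\beta'|.
$$
Kolmogorov's continuity criterion then yields $E\sup_\beta|Y_1|^m=O_P(1)$ for these $m$, and hence for all $m$. The same argument applies to $Y_2$, and (5.6) follows.

*Step 4: the critical point is the global solution.* Let $\eta>0$ satisfy $S=0$. Then $e(\alpha)=e(\theta)=0$, and (5.1) shows that $\nabla e(\alpha)=(\lambda-1)k$. If $|t|\ge\delta_0$, we use $|\lambda-1||k|\le\varepsilon$. If $|t|\le\delta_0$, Taylor's formula between $\alpha$ and $\theta$ gives $|\lambda-1|\,k^\top t\le\varepsilon|t|^2/2$. In both cases Lemma 5.2(a) yields
$$
|\lambda-1|\le C\varepsilon .
$$
By (5.1) again,
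$$
F(\beta)-\lambda\{K(\theta,\beta)-K(\theta,\alpha)\}=H(\beta)+\big[e(\beta)-(\lambda-1)\{K(\theta,\beta)-K(\theta,\alpha)\}\big].\tag{5.7}
$$
The bracket and its gradient vanish at $\beta=\alpha$, and its Hessian is bounded by $C\varepsilon$ on the convex set $\Theta$. By Lemma 5.2(c), the right side of (5.7) is at least $(c-C\varepsilon)|\beta-\alpha|^2$.

Consequently there is a constant $\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$, then $\lambda>0$ and every feasible $\beta\ne\alpha$ has $K(\theta,\beta)<K(\theta,\alpha)$, so that $\widetilde\alpha^*=\alpha$.

Identity (5.7) also shows that $\|\nabla^2F-\lambda\nabla^2K-B\|\le C\varepsilon$ at $\alpha$. Treating the cases $\varepsilon\le\varepsilon_0$ and $\varepsilon>\varepsilon_0$ separately, we get
$$
\big|\Delta\,\mathbf 1\{\widetilde\alpha^*=\alpha\}-{\det}_\perp B\big|\le C(\varepsilon+\varepsilon^d).
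$$
By (5.6), the integral in (5.3) equals $|m_\alpha|\det_\perp B+O_P(n^{-1/2})$. Now $\det_\perp B=(\nu^\top B^{-1}\nu)\det B\ge c$, and $1/|m_\alpha|=O_P(1)$ by (5.5). The error is therefore relative, and (3.1) follows from (5.3) and (5.5). $\square$

### 5.4. Proof of Corollaries 3.3 and 3.4

Let $\varpi$ be the prior density. Laplace's method for the normalizing constant gives
$$
f_n(\alpha)=\Big(\frac n{2\pi}\Big)^{d/2}\frac{L_n(\alpha)}{L_n(\widehat\theta)}\,\frac{\varpi(\alpha)}{\varpi(\theta_0)}\sqrt{\det I(\theta_0)}\,\{1+o_P(1)\},
$$
with a remainder that does not depend on $\alpha$. Comparison with Theorem 3.2 proves both displayed relations of Corollary 3.3. The ball of radius $n^{-1/4}$ around $\widehat\theta$ has posterior mass tending to one, so convergence in total variation follows.

By the Bernstein-von Mises theorem, the conditional law of $2nK(\widehat\theta,\widetilde\alpha^*)$ then tends to $\chi_d^2$ in probability. The sampling law of $2nK(\widehat\theta,\theta_0)$ has the same limit. Hence $\mathfrak p_n(\theta_0)$ is asymptotically uniform.

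Finally, fix $\epsilon>0$. For large $n$, the event defining $\mathfrak p_n(\alpha)$ is contained in $\{K(\theta_0,\widetilde\alpha^*)\ge K(\theta_0,\alpha)-\epsilon\}$, and it contains the event that $\alpha$ is feasible. Theorem 3.1 and (5.2) give the exponent. $\square$

### 5.5. Proof of Theorem 3.6

By the Hahn-Banach theorem in $L^1(P_\alpha)$, there is a bounded function $b$ with
$$
P_\alpha b=0,\qquad P_\alpha\big(b\,\psi(r)\dot\ell_\alpha\big)=0,\qquad P_0b=P_\alpha(br)>0 .
$$
Take $q:=(1+sb)p_\alpha/p_0$. For small $s>0$,
$$
\kappa:=c(q)=K(\theta_0,\alpha)-P_0\log(1+sb)<K(\theta_0,\alpha).
$$
The criterion $h$ is continuous in its parameters and bounded by a constant times a power of $M$. Under the tilted scheme, $\mathbb P_n^*h(\theta_n,\beta)$ therefore converges almost surely, uniformly in $\beta$, to $\Lambda(\beta):=P_\alpha\{(1+sb)h(\theta_0,\beta)\}$. With $r_\beta:=p_0/p_\beta$,
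$$
\Lambda(\alpha)-\Lambda(\beta)=P_\alpha\big\{\phi(r)-\phi(r_\beta)-\phi'(r_\beta)(r-r_\beta)\big\}+sP_\alpha\big\{b\,(\phi^\#(r_\beta)-\phi^\#(r))\big\}.
$$
The first integrand is nonnegative. By Fatou's lemma, its integral is lower semicontinuous in $\beta$, and it is positive for $\beta\ne\alpha$. Suppose that $\beta\to\alpha$ with limiting unit direction $u$. By Fatou's lemma again, the integral divided by $|\beta-\alpha|^2$ has lower limit at least $\frac12P_\alpha\{\psi(r)(u^\top\dot\ell_\alpha)^2\}>0$. So the first term is at least $c|\beta-\alpha|^2$ on $\Theta$.

The second term has gradient $-sP_\alpha(b\,\psi(r)\dot\ell_\alpha)=0$ at $\alpha$, and its Hessian is bounded by $Cs$. For small $s$, $\alpha$ is thus the unique maximizer of $\Lambda$. Hence $\widehat\alpha_\phi^*(\theta_n)\to\alpha$ almost surely under the tilted scheme, and Lemma 5.1 proves the first assertion.

In the normal model, put $u:=\log r$ and $a:=K(\theta_0,\alpha)>0$. Then $u$ ranges over $\mathbb R$, and $\dot\ell_\alpha$ is a nonzero multiple of $u+a$. The supposition fails only if $e^u=c_0+c_1\psi(e^u)(u+a)$ for all $u$. Setting $u=-a$ gives $c_0=e^{-a}$, so that $\psi(e^u)$ is proportional to
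$$
\frac{e^{u+a}-1}{u+a}.
$$
This function is not a multiple of any $e^{\gamma u}$. For two values $a\ne a'$, the ratio of the corresponding functions tends to $1$ as $u\to-\infty$ and to $e^{a-a'}$ as $u\to+\infty$, so they are not proportional. The supposition can therefore fail for at most one value of $|\alpha-\theta_0|$.

For the MLE, let $q$ be the density with respect to $P_0$ of
$$
(1-s)P_0+s\,N\big(\theta_0+(\alpha-\theta_0)/s,\,1\big).
$$
Under the tilted scheme the weighted mean tends to $\alpha$, while $c(q)\le-\log(1-s)$. Letting $s\downarrow0$ gives $\kappa=0$. $\square$

## References

Almudevar, A., Field, C. and Robinson, J. (2000). The density of multivariate $M$-estimates. *Ann. Statist.*, **28**, 275–297.

Barbe, P. and Bertail, P. (1995). *The Weighted Bootstrap*. Springer, New York.

Barndorff-Nielsen, O. E. (1983). On a formula for the distribution of the maximum likelihood estimator. *Biometrika*, **70**, 343–365.

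Bouzebda, S. and Cherfi, M. (2011). General bootstrap for dual $\phi$-divergence estimates. arXiv:1106.2246.

Broniatowski, M. (2020). Minimum divergence estimators, maximum likelihood and the generalized bootstrap. arXiv:2011.01617.

Broniatowski, M. and Cao, Z. (2012). Weighted sampling, maximum likelihood and minimum divergence estimators. arXiv:1207.6606.

Broniatowski, M. and Keziou, A. (2009). Parametric estimation and tests through divergences and the duality technique. *J. Multivariate Anal.*, **100**, 16–36.

Chyzak, F. and Nielsen, F. (2019). A closed-form formula for the Kullback-Leibler divergence between Cauchy distributions. arXiv:1905.10965.

Field, C., Robinson, J. and Ronchetti, E. (2008). Saddlepoint approximations for multivariate $M$-estimates with applications to bootstrap accuracy. *Ann. Inst. Statist. Math.*, **60**, 205–224.

Gaffke, N. (2005). Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Math. Methods Statist.*, **14**, 451–467.

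*Gaffke likelihood ratio test and universal inference* (2026). arXiv:2612.37368.

Kester, A. D. M. and Kallenberg, W. C. M. (1986). Large deviations of estimators. *Ann. Statist.*, **14**, 648–664.

Keziou, A. (2003). Dual representation of $\phi$-divergences and applications. *C. R. Math. Acad. Sci. Paris*, **336**, 857–862.

Liese, F. and Vajda, I. (2006). On divergences and informations in statistics and information theory. *IEEE Trans. Inform. Theory*, **52**, 4394–4412.

Lyddon, S. P., Holmes, C. C. and Walker, S. G. (2019). General Bayesian updating and the loss-likelihood bootstrap. *Biometrika*, **106**, 465–478.

Newton, M. A. and Raftery, A. E. (1994). Approximate Bayesian inference with the weighted likelihood bootstrap. *J. Roy. Statist. Soc. Ser. B*, **56**, 3–48.

Pompe, E. (2021). Introducing prior information in weighted likelihood bootstrap with applications to model misspecification. arXiv:2103.14445.

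Raghavachari, M. (1970). On a theorem of Bahadur on the rate of convergence of test statistics. *Ann. Math. Statist.*, **41**, 1695–1699.

Robinson, J. and Skovgaard, I. M. (1998). Bounds for probabilities of small relative errors for empirical saddlepoint and bootstrap tail approximations. *Ann. Statist.*, **26**, 2369–2394.

Rubin, D. B. (1981). The Bayesian bootstrap. *Ann. Statist.*, **9**, 130–134.

Skovgaard, I. M. (1990). On the density of minimum contrast estimators. *Ann. Statist.*, **18**, 779–789.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press, Cambridge.

Wood, A. T. A. (2000). Bootstrap relative errors and sub-exponential distributions. *Bernoulli*, **6**, 809–834.
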